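# Two-Fund Separation in Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** No online algorithm can match the Sharpe ratio or the mean-variance score of the best of $K$ stocks. Classical portfolio theory, however, asks a manager to run *two* funds and lets each investor mix them. We ask whether this separation principle survives when returns are adversarial, and show that it does. Two funds, chosen online, give every quadratic-utility investor regret $O(\log KT)$ over $T$ periods, with a mix fixed in advance. If the funds may use leverage at most $L$, the minimax regret is $\Theta(\log KT+T/L^2)$. With unrestricted leverage, the mixes of the two funds dominate the entire long-only efficient frontier in hindsight, up to $O(\sqrt{\log(KT)/T})$ in both mean and standard deviation. To our knowledge this is the first two-fund theorem for worst-case online learning.

## 1 Introduction

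Online learning can track the returns of the best stock on every sequence, but it does much worse once risk is counted. Let $\mu$ and $\sigma$ be the mean and standard deviation of a sequence of returns. Even-Dar, Kearns and Wortman [7] proved that every online weighting of two stocks suffers constant regret under both the *Sharpe ratio* $\mu/\sigma$ and the *mean-variance (MV)* criterion $\mu-\sigma$.

These criteria come from the theory of Markowitz [11], whose best known structural result is *two-fund separation* [12, 14]. If the distribution of returns is known and short sales are allowed, every efficient portfolio is a combination of the same two portfolios. A manager can therefore serve all investors with two products, without knowing their attitudes to risk. It is natural to ask whether a manager who also knows nothing about the market can do the same. This question is the subject of the paper.

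We describe an investor by a *target* $c$, and charge her $(c-y)^2$ for a return of $y$. Minimizing this loss for the various targets is a standard way to trace out the efficient frontier [3, 10]. The classical theorem says that the minimizing portfolio is an affine function of $c$. We require the same of an online algorithm, and ask for low regret at all targets simultaneously.

We begin with lower bounds. Two funds of leverage $L$ must incur regret $\Omega(T/L^2)$, and no fixed number of long-only funds has sublinear regret. Even with unlimited leverage, two funds incur regret $\Omega(\log K+\log T)$. A fund dedicated to one target needs only $O(\log K)$ [9], so separation has a real price.

Our main result is an algorithm that matches all of these bounds. It also competes with every long-only constant rebalanced portfolio, and this yields a statement about the criteria of [7]. At every time, and for every such portfolio, some fixed mix of the two funds has nearly as high a mean and nearly as low a standard deviation. The only hindsight needed to compete in Sharpe ratio or MV is thus one mixing proportion, however many stocks there are.

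The main obstacle is leverage. A natural algorithm puts exponential weights on pairs consisting of a target and a stock, and fits a line through them. When the weight concentrates on nearby targets that favor different stocks, the line is steep, and one bad period can ruin investors with distant targets. The key observation is that the damage done in one period is a positive semidefinite quadratic form in $(1,c)$. We use a potential that integrates over *all* such forms, so that a bad period only translates the domain of integration.

Earlier positive results on risk weaken or localize the criterion [7], charge variance separately in each period [16], or assume stochastic rewards [13]. The closest tools come from online regression. Gradient descent [4] and ridge-type methods [1, 15] are linear in the labels, so they produce portfolios that are affine in $c$, but their bounds grow polynomially with $K$. Exponential weighting [9] depends logarithmically on $K$, but is not affine in $c$. Chernov and Vovk [5] compete under many losses at once, but their learner sees the experts' forecasts before making its own. Ours commits to weights before seeing the returns, and this is what makes leverage dangerous. From [2, 5] we take the idea of choosing an action that cancels a weighted sum of regrets. Volume-based potentials have been used in a different way for logarithmic-loss portfolio selection [8].

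## 2 Preliminaries

There are $K\ge2$ experts. At time $t$ they receive rewards $x_t\in[-1,1]^K$, which we interpret as simple returns. A *portfolio* is a vector $w\in\mathbb R^K$ whose coordinates sum to one. Its reward is $w\cdot x_t$ and its *leverage* is $\|w\|_1$. The *long-only* portfolios are those of leverage one, and they form the simplex $\Delta$.

**Definition 1.** *A two-fund algorithm $A$ chooses portfolios $f_t^+=a_t+b_t$ and $f_t^-=a_t-b_t$ using only $x_1,\dots,x_{t-1}$. The investor with target $c\in\mathbb R$ holds*
$$\tfrac{1+c}{2}f_t^++\tfrac{1-c}{2}f_t^-=a_t+cb_t$$
*and receives $y_t(c)=(a_t+cb_t)\cdot x_t$. The algorithm has leverage $L\in[1,\infty]$ if $\|f_t^\pm\|_1\le L$ at all times.*

As in the classical theorem, an investor may sell one fund short. This happens when $|c|>1$. The cumulative losses of the investor and of a constant portfolio $w$ are
$$\Lambda_t(A,c)=\sum_{\tau\le t}(c-y_\tau(c))^2,\qquad \Lambda_t(w,c)=\sum_{\tau\le t}(c-w\cdot x_\tau)^2 .$$
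We write $\Lambda_t(k,c)$ for the loss of expert $k$. Since losses scale with $1+c^2$, we define
$$\mathit{Regret}_t(A)=\sup_{c\in\mathbb R}\ \max_{k}\ \frac{\Lambda_t(A,c)-\Lambda_t(k,c)}{1+c^2}.$$
This is a cumulative quantity, so "no regret" means that it is $o(t)$. It is convex in the algorithm's weights, so randomization does not help, and we consider deterministic algorithms.

Let $\mu_t(w)$ and $\sigma_t(w)$ be the empirical mean and standard deviation of the first $t$ rewards of $w$. Define $\mu_t(A,c)$ and $\sigma_t(A,c)$ in the same way. Targets are linked to risk by the identity
$$\Lambda_t(w,c)/t=(c-\mu_t(w))^2+\sigma_t(w)^2, \tag{1}$$
which holds for the investor as well. All constants hidden in asymptotic notation are absolute.

## 3 A Lower Bound for Bounded Leverage

In this section we show that short selling cannot be avoided. The bound covers any number of funds and any mixing rule announced in advance. It holds even if the funds know the reward sequence.

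**Theorem 1.** *Suppose $A$ runs $N\ge2$ funds of leverage at most $L<\infty$, and the investor with target $c\in[0,1]$ holds a convex combination $\lambda(c)$ of them, for a fixed map $\lambda$. For every $T$ there are a reward sequence, a target $c\in[0,1]$ and an expert $k$ such that*
$$\Lambda_T(A,c)-\Lambda_T(k,c)\ge \frac{T}{8\lceil 4NL\rceil^{2(N-1)}} .$$

The idea is that two investors must hold almost the same mix, and the adversary can offer each of them a perfect stock.

**Proof:** Let $m=\lceil4NL\rceil$ and $n=m^{N-1}$. Divide $[0,1]^{N-1}$ into $n$ cubes of side $1/m$. Among the targets $0,1/n,\dots,1$ there are two, $c<c'$, for which the first $N-1$ coordinates of $\lambda$ lie in the same cube. Then
$$\|\lambda(c)-\lambda(c')\|_1\le 2(N-1)/m\le 1/(2L).$$

Let expert 1 always receive $c$, and let all other experts always receive $c'$. Put $\delta=(c'-c)/2\ge1/(2n)$. The reward of every fund is within $L\delta$ of $(c+c')/2$, so $|y_t(c)-y_t(c')|\le\delta/2$. The errors $c-y_t(c)$ and $c'-y_t(c')$ therefore differ by at least $3\delta/2$, and their squares sum to at least $\delta^2$. One of the two investors loses at least $\delta^2T/2$ in total, while her best expert loses nothing. □

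For $N=2$ the bound is $\Omega(T/L^2)$. With $K$ fixed, logarithmic regret thus requires leverage $\Omega(\sqrt{T/\log T})$.

## 4 A Lower Bound for Unlimited Leverage

We next show that regret must grow with time whatever the leverage, even for two experts and bounded targets.

**Theorem 2.** *Let $A$ be a two-fund algorithm and let $T\ge\log_2K$. There are a reward sequence, a target $c\in[-1,1]$ and an expert $k$ such that*
$$\Lambda_T(A,c)-\Lambda_T(k,c)\ge\max\Big\{\lfloor\log_2K\rfloor,\ \tfrac1{12}\ln(1+T/2)\Big\}.$$

The first term comes from the usual halving argument. For the second we build a market in which two experts are exactly optimal at two unknown targets. A line through both has nonzero slope, so the algorithm pays for its error in estimating these targets.

**Proof:** Let $n=\lfloor\log_2K\rfloor$, and label the experts with strings $s^k\in\{-1,1\}^n$ so that every string occurs. At time $t\le n$ set $x_t=\pm(s^1_t,\dots,s^K_t)$, choosing the sign so that $y_t(1)\le0$. Afterwards give every expert reward 1. The investor with target 1 loses at least $n$, and some expert loses nothing.

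For the second bound, draw $p$ uniformly from $[0,1]$, and then draw independent Bernoulli($p$) variables $\xi_t$. Expert 2 receives $\xi_t-1$ and all other experts receive $\xi_t$. Let $v_t(c)=\alpha_t+\beta_tc$ be the weight on expert 2, so that $y_t(c)=\xi_t-v_t(c)$.

We compare target $p$ with expert 1, and target $p-1$ with expert 2. Given $p$ and the past, the two expected regrets at time $t$ sum to
$$v_t(p)^2+(v_t(p-1)-1)^2=2\Big(v_t(p)-\frac{\beta_t+1}2\Big)^2+\frac{(\beta_t+1)^2}2 .$$
Let $\rho_t\le1/4$ be the variance of $p$ given $\xi_1,\dots,\xi_{t-1}$. The past determines $\alpha_t$ and $\beta_t$, so the expectation of this sum given only the past is at least
$$2\beta_t^2\rho_t+\frac{(\beta_t+1)^2}{2}\ \ge\ \frac{2\rho_t}{1+4\rho_t}\ \ge\ \rho_t .$$

The number $j$ of ones seen before time $t$ is uniform on $\{0,\dots,t-1\}$, and $\rho_t=\frac{(j+1)(t-j)}{(t+1)^2(t+2)}$. Hence $\mathbb E\rho_t=\frac1{6(t+1)}$. The two cumulative regrets thus have expected sum at least $\frac16\ln(1+T/2)$. For some outcome, one of them is at least half of this. □

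## 5 A Matching Upper Bound

In this section we prove the main result. The algorithm does not need to know the horizon.

**Theorem 3.** *For every $L\in[1,\infty]$ there is a two-fund algorithm $A$ of leverage $L$ with the following property. Let $D_t=\ln(Kt)+t/L^2$. For every reward sequence, time $t$, target $c\in\mathbb R$, expert $k$ and portfolio $w\in\Delta$,*
$$\Lambda_t(A,c)\le\Lambda_t(k,c)+O\big((1+c^2)D_t\big), \tag{2}$$
$$\Lambda_t(A,c)\le\Lambda_t(w,c)+O\Big(\sqrt{\Lambda_t(w,c)\ln K}+(1+c^2)D_t\Big). \tag{3}$$

Together with Theorems 1 and 2, this determines the minimax regret.

**Corollary 1.** *For $T\ge\log_2K$ and $L\in[1,\infty]$, the smallest worst-case value of $\mathit{Regret}_T$ among two-fund algorithms of leverage $L$ is $\Theta(\ln K+\ln T+T/L^2)$.*

If $L<5$, Theorem 3 holds with both funds uniform, because then $\Lambda_t(A,c)\le2(1+c^2)t$. From now on we assume $L\ge5$ and set
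$$\gamma=25/L^2\in[0,1],\qquad \eta=1/200 .$$

We first record how to serve a single target. We use AdaHedge [6, Theorem 6]. On losses in $[0,1]^K$, its regret at every time is at most $2\sqrt{W\ln K}+\frac43\ln K+2$, where $W$ is the sum over rounds of the variance of the losses under its weights. The following consequence is standard.

**Lemma 1.** *For each $c$ there is an online long-only strategy $p_t$, Borel in $c$, whose loss $\Lambda'=\sum_{\tau\le t}(c-p_\tau\cdot x_\tau)^2$ satisfies, for all $t$ and all $w\in\Delta$,*
$$\Lambda'\le\Lambda_t(w,c)+4\sqrt{\Lambda_t(w,c)\ln K}+O((1+|c|)\ln K).$$

**Proof:** Run AdaHedge on the losses $\frac12-\frac{(c-p_t\cdot x_t)x_t^k}{2(1+|c|)}$. Then $W\le\Lambda'/(4(1+|c|)^2)$. By convexity,
$$\Lambda'-\Lambda_t(w,c)\le\sum_{\tau\le t}2(c-p_\tau\cdot x_\tau)(w-p_\tau)\cdot x_\tau\le4\sqrt{\Lambda'\ln K}+O((1+|c|)\ln K).$$
Solving for $\sqrt{\Lambda'}$ and substituting on the right gives the claim. □

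We now describe the algorithm. A *client* is a pair $i=(c,j)$ with $c\in\mathbb R$ and $j\in\{0,\dots,K\}$. Each client recommends a portfolio $p_t(i)\in\Delta$. For $j\ge1$ this is expert $j$, and for $j=0$ it is the portfolio of Lemma 1. Write $c=\tan\theta$ and
$$\phi_i=(\cos\theta,\sin\theta)^\top=\frac{(1,c)^\top}{\sqrt{1+c^2}} .$$
Let $\nu$ be the distribution on clients under which $\theta\in(-\pi/2,\pi/2)$ and $j$ are independent and uniform. Note that $\int\phi_i\phi_i^\top d\nu=I/2$.

With $e_t=(-a_t\cdot x_t,\ 1-b_t\cdot x_t)^\top$, the normalized errors of the algorithm and of the recommendation are
$$u_t(i)=\frac{c-y_t(c)}{\sqrt{1+c^2}}=\phi_i\cdot e_t,\qquad z_t(i)=\frac{c-p_t(i)\cdot x_t}{\sqrt{1+c^2}} .$$
We always have $|z_t(i)|\le\sqrt2$, whereas $u_t(i)$ may be large. The client's regret is
$$R_t(i)=\sum_{\tau\le t}\big(u_\tau(i)^2-z_\tau(i)^2\big)\ \ge\ -2t .$$

Let $\mathcal P$ be the cone of positive semidefinite $2\times2$ matrices, with three-dimensional Lebesgue measure. Define
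$$h_t(i,P)=e^{\eta(R_t(i)+\phi_i^\top P\phi_i)},\qquad Z_t(P)=\int h_t(i,P)\,d\nu,\qquad V_t=\int_{\mathcal P}\frac{dP}{Z_t(P)} .$$
One can think of $P$ as a hypothetical further loss. The potential $V_t$ is then a soft volume of the set of further losses that the clients could absorb. Jensen's inequality gives
$$Z_t(P)\ge e^{\eta(\operatorname{tr}P/2-2t)} . \tag{4}$$
By scaling, $\int_{\mathcal P}e^{-s\operatorname{tr}P}dP=J/s^3$ for a constant $0<J<\infty$. Hence $0<V_t<\infty$.

**The algorithm.** At time $t$, give client $i$ the weight $\omega_t(i)=q_t(i)+\gamma$, where
$$q_t(i)=\frac1{V_{t-1}}\int_{\mathcal P}\frac{h_{t-1}(i,P)}{Z_{t-1}(P)^2}\,dP .$$
Then choose $a_t,b_t\in\mathbb R^K$ to minimize
$$\int\omega_t(i)\,\frac{\|p_t(i)-a-cb\|_2^2}{1+c^2}\,d\nu .$$

The function $q_t$ is positive and $\int q_t\,d\nu=1$. The analysis is organized around the quantity
$$g_t=2u_t(u_t-z_t)=(u_t^2-z_t^2)+(u_t-z_t)^2,$$
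which satisfies $g_t\ge-z_t^2/2\ge-1$. The least squares fit makes its average small.

**Lemma 2.** *The rule above is a two-fund algorithm of leverage $L$, and $\int q_tg_t\,d\nu\le\gamma$ for every $x_t$.*

**Proof:** We drop the index $t$. The matrix $\Sigma=\int\omega\,\phi\phi^\top d\nu$ is positive definite, so the fit is the unique solution of the normal equations
$$\int\omega(i)\,\phi_i\,\frac{(p(i)-a-cb)^\top}{\sqrt{1+c^2}}\,d\nu=0 .$$
Multiplying on the right by the all-ones vector gives $\Sigma\,(1-\sum_ka^k,\ -\sum_kb^k)^\top=0$. Thus $a\pm b$ are portfolios.

Multiplying instead by $x$ on the right and by $e^\top$ on the left gives $\int\omega\,u(u-z)\,d\nu=0$. Therefore $\int qg\,d\nu=-\gamma\int g\,d\nu\le\gamma$.

The same identity and the Cauchy–Schwarz inequality give
$$\frac\gamma2\|e\|_2^2\le\int\omega u^2d\nu\le\int\omega z^2d\nu\le2(1+\gamma)\le4 .$$
If $\gamma>0$, it follows that $|(a\pm b)\cdot x|\le1+\sqrt2\|e\|_2\le5/\sqrt\gamma=L$. This holds for every $x\in[-1,1]^K$, so $\|a\pm b\|_1\le L$. If $\gamma=0$, then $L=\infty$ and there is no constraint. □

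The next lemma is the heart of the proof. It bounds the change in the potential with no assumption on the size of $u_t$.

**Lemma 3.** $V_t\ge V_{t-1}\big(1-\eta\int q_tg_t\,d\nu\big)$.

**Proof:** Write $h,Z,V$ for the values at time $t-1$, and $u,z,g,q,e$ for those at time $t$. Let $E=ee^\top$, so that
$$h(i,P+sE)=h(i,P)\exp(s\eta u(i)^2). \tag{5}$$
Split the clients into $S=\{i:|u(i)|\le6\}$ and its complement $B$.

On $S$ we have $\eta|u^2-z^2|\le1$ and $\eta(u+z)^2\le1$. Since $\exp(r)\le1+r+r^2$ for $|r|\le1$, we obtain $\exp(\eta(u^2-z^2))\le1+\eta g$ on $S$. On $B$ we simply use $u^2-z^2\le u^2$. Hence $Z_t(P)\le F(P)+H_1(P)$, where
$$F(P)=\int_Sh(i,P)(1+\eta g(i))\,d\nu,\qquad H_s(P)=\int_Bh(i,P+sE)\,d\nu .$$

We first account for $S$. We have $F+H_0=Z+\eta\int_Shg\,d\nu>0$. Convexity of the reciprocal gives
$$\frac1{F+H_0}\ge\frac1Z-\frac{\eta\int_Shg\,d\nu}{Z^2},$$
and integrating over $P$ yields
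$$\int_{\mathcal P}\frac{dP}{F+H_0}\ge V-\eta V\int_Sqg\,d\nu . \tag{6}$$

We next account for $B$. Let $\kappa=(1-\eta)\exp(-36\eta)$, which satisfies $\kappa^{-2}<3/2$. By (5) and $g\ge-1$, for $s\in[0,1]$ we have $F(P)\ge\kappa\int_Sh(i,P+sE)\,d\nu$. Thus $F(P)+H_s(P)\ge\kappa Z(P+sE)$, and
$$
\begin{aligned}
\frac1{F(P)+H_0(P)}-\frac1{F(P)+H_1(P)}
&=\int_0^1\frac{\eta\int_Bh(i,P+sE)\,u^2\,d\nu}{(F(P)+H_s(P))^2}\,ds\\
&\le\frac{3\eta}2\int_0^1\frac{\int_Bh(i,P+sE)\,u^2\,d\nu}{Z(P+sE)^2}\,ds .
\end{aligned}
$$
The last integrand is a nonnegative function of $P+sE$. Translation by $sE$ preserves measure and maps $\mathcal P$ into itself. Therefore
$$\int_{\mathcal P}\Big(\frac1{F+H_0}-\frac1{F+H_1}\Big)dP\le\frac{3\eta}2\,V\int_Bqu^2\,d\nu\le\eta V\int_Bqg\,d\nu . \tag{7}$$
The final step uses $g\ge2u^2(1-\sqrt2/6)\ge\frac32u^2$ on $B$. Subtracting (7) from (6) proves the lemma. □

A large potential forces the exponential moment of the regrets to be small.

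**Lemma 4.** *For all $t\ge1$, $\ \ln\int e^{\eta R_t}\,d\nu\le1+6\ln(4t)+\gamma t$.*

**Proof:** The left side is $\ln Z_t(0)$. Since $\phi^\top P\phi\le\operatorname{tr}P$, we have $V_0\ge J/\eta^3$. Lemmas 2 and 3 then give
$$V_t\ge(1-\eta\gamma)^tV_0\ge e^{-2\eta\gamma t}J/\eta^3 .$$
For an upper bound, let $\beta=1/(2t)$. Take the geometric mean of $Z_t(P)\ge Z_t(0)$ and (4), with exponents $1-\beta$ and $\beta$. This gives
$$V_t\le Z_t(0)^{-(1-\beta)}\,e^{\eta}\int_{\mathcal P}e^{-\eta\operatorname{tr}P/(4t)}dP=Z_t(0)^{-(1-\beta)}\,e^\eta(4t)^3J/\eta^3 .$$
Hence $(1-\beta)\ln Z_t(0)\le\eta+3\ln(4t)+2\eta\gamma t$, and $1-\beta\ge1/2$. □

It remains to pass from an average over targets to every target.

**Proof of Theorem 3:** With $c=\tan\theta$, define
$$Q_A(\theta)=\frac{\Lambda_t(A,c)}{1+c^2},\qquad Q_w(\theta)=\frac{\Lambda_t(w,c)}{1+c^2}.$$
Both are positive semidefinite quadratic forms in $(\cos\theta,\sin\theta)$. The matrix of $Q_w$ has trace at most $2t$. The matrix of $Q_A$ is $M=\sum_{\tau\le t}e_\tau e_\tau^\top$. Since $\int R_t\,d\nu\ge\operatorname{tr}M/2-2t$, Jensen's inequality and Lemma 4 give
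$$\operatorname{tr}M=O(t). \tag{8}$$
It follows that $Q_A(\theta)$, $Q_w(\theta)$ and $\cos\theta\sqrt{Q_w(\theta)}$ each change by $O(1)$ when $\theta$ moves by at most $1/t$.

Fix $\theta$ and $j$. The clients $(\tan\theta',j)$ with $|\theta'-\theta|\le1/t$ have measure at least $1/(\pi t(K+1))$. By Lemma 4, one of them has $R_t=O(D_t)$.

For $j=k\ge1$, this says that $Q_A(\theta')\le Q_k(\theta')+O(D_t)$. For $j=0$, combining it with Lemma 1 gives
$$Q_A(\theta')\le Q_w(\theta')+4\cos\theta'\sqrt{Q_w(\theta')\ln K}+O(D_t).$$
In both inequalities we may replace $\theta'$ by $\theta$ at a cost of $O(D_t)$. Multiplying by $1+c^2$ gives (2) and (3). □

Since (8) holds for every choice of $x_t$, the algorithm with $L=\infty$ in fact uses leverage $O(\sqrt t)$ at time $t$. By Theorem 1, this is within a factor $O(\sqrt{\ln(Kt)})$ of the least leverage compatible with its regret.

## 6 No-Regret Results for the Efficient Frontier

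We now return to means and standard deviations. The same two funds compete with the whole efficient frontier at all times.

**Theorem 4.** *Let $A$ be the algorithm of Theorem 3. There is*
$$\varepsilon=O\Big(\sqrt{\ln(Kt)/t}+1/L\Big),$$
*depending only on $K$, $t$ and $L$, such that for every reward sequence, time $t$ and $w\in\Delta$, some target $c\in[-1,1+1/\varepsilon]$ satisfies*
$$\mu_t(A,c)\ge\mu_t(w)-5\varepsilon\qquad\text{and}\qquad\sigma_t(A,c)\le\sigma_t(w)+2\varepsilon .$$

The proof starts with the target equal to the mean of $w$, and raises it until the investor's mean has almost caught up.

**Proof:** Write $\mu=\mu_t(w)\in[-1,1]$ and $\sigma=\sigma_t(w)\le1$. Let $\varepsilon$ be a sufficiently large constant multiple of $\sqrt{D_t/t}$. Then (3) implies
$$\frac{\Lambda_t(A,c)}t\le\frac{\Lambda_t(w,c)}t+2\varepsilon\sqrt{\frac{\Lambda_t(w,c)}t}+\varepsilon^2(1+c^2).$$

Take $c=\mu+s$ with $0\le s\le1/\varepsilon$, and let $\delta(s)=\mu-\mu_t(A,c)$. The square root above is at most $s+\sigma$, and $\varepsilon^2(1+c^2)\le3\varepsilon^2+2\varepsilon s$. Expanding both losses by (1), we obtain
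$$\sigma_t(A,c)^2+\delta(s)^2+2s(\delta(s)-2\varepsilon)\ \le\ \sigma^2+2\varepsilon\sigma+3\varepsilon^2\ \le\ (\sigma+2\varepsilon)^2. \tag{9}$$

Some $s$ in this range has $\delta(s)\le5\varepsilon$. Indeed, if $\varepsilon\ge1$, then (9) gives $\delta(0)\le3\varepsilon$. If $\varepsilon<1$, the middle expression in (9) is at most 6, which gives $\delta(1/\varepsilon)\le5\varepsilon$.

Choose the least such $s$. By continuity, either $s=0$ or $\delta(s)=5\varepsilon$. In both cases $s(\delta(s)-2\varepsilon)\ge0$, so (9) gives the bound on $\sigma_t(A,c)$. □

**Corollary 2.** *Take $L=\infty$, so that $\varepsilon=O(\sqrt{\ln(Kt)/t})$. At every time $t$,*
$$\sup_cMV_t(A,c)\ge\max_{w\in\Delta}MV_t(w)-7\varepsilon .$$
*Moreover, for every $w\in\Delta$ with $\mu_t(w)>5\varepsilon$,*
$$\sup_c\mathit{Sharpe}_t(A,c)\ge\frac{\mu_t(w)-5\varepsilon}{\sigma_t(w)+2\varepsilon}.$$

Unlike in Theorem 3, the target here depends on the sequence, so there is no conflict with [7]. The amount of hindsight involved is small. By (8), $\sum_{\tau\le t}(b_\tau\cdot x_\tau)^2=O(t)$, so $\mu_t(A,c)$ and $\sigma_t(A,c)$ are $O(1)$-Lipschitz in $c$. Rounding $c$ to a multiple of $\varepsilon$ therefore changes only the constants. It leaves $O(t)$ candidate mixes, regardless of $K$.

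Two questions remain open. Our lower bounds concern mixes fixed in advance, and we have not shown that the rate in Theorem 4 is optimal. Also, the algorithm is specified through integrals of fixed dimension, and we have not analyzed the cost of approximating them.

## References

1. K. Azoury and M. K. Warmuth. Relative Loss Bounds for On-Line Density Estimation with the Exponential Family of Distributions, *Machine Learning*, 43(3):211–246, 2001.
2. D. Blackwell. An Analog of the Minimax Theorem for Vector Payoffs, *Pacific Journal of Mathematics*, 6(1):1–8, 1956.
3. M. Britten-Jones. The Sampling Error in Estimates of Mean-Variance Efficient Portfolio Weights, *The Journal of Finance*, 54(2):655–671, 1999.
4. N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth. Worst-Case Quadratic Loss Bounds for Prediction Using Linear Functions and Gradient Descent, *IEEE Transactions on Neural Networks*, 7(3):604–619, 1996.
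5. A. Chernov and V. Vovk. Prediction with Expert Evaluators' Advice, *ALT*, 2009. arXiv:0902.4127.
6. S. de Rooij, T. van Erven, P. D. Grünwald, and W. M. Koolen. Follow the Leader If You Can, Hedge If You Must, *Journal of Machine Learning Research*, 15:1281–1316, 2014. arXiv:1301.0534.
7. E. Even-Dar, M. Kearns, and J. Wortman. Risk-Sensitive Online Learning, *ALT*, 2006.
8. R. Jézéquel, D. M. Ostrovskii, and P. Gaillard. Efficient and Near-Optimal Online Portfolio Selection, arXiv:2209.13932, 2022.
9. J. Kivinen and M. K. Warmuth. Averaging Expert Predictions, *EuroCOLT*, 153–167, 1999.
10. D. Li and W.-L. Ng. Optimal Dynamic Portfolio Selection: Multiperiod Mean-Variance Formulation, *Mathematical Finance*, 10(3):387–406, 2000.
11. H. Markowitz. Portfolio Selection, *The Journal of Finance*, 7(1):77–91, 1952.
12. R. C. Merton. An Analytic Derivation of the Efficient Portfolio Frontier, *Journal of Financial and Quantitative Analysis*, 7(4):1851–1872, 1972.
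13. A. Sani, A. Lazaric, and R. Munos. Risk-Aversion in Multi-Armed Bandits, *NIPS*, 2012.
14. J. Tobin. Liquidity Preference as Behavior Towards Risk, *The Review of Economic Studies*, 25(2):65–86, 1958.
15. V. Vovk. Competitive On-Line Statistics, *International Statistical Review*, 69(2):213–248, 2001.
16. M. K. Warmuth and D. Kuzmin. Online Variance Minimization, *COLT*, 2006.
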